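# Truthful, Individually Rational and Budget Balanced Mechanisms for Autonomous Ridesharing with Worst-case Efficiency Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A ridesharing operator must route its vehicles efficiently while relying on riders to say how much they value their time. Iwase, Stein and Gerding gave a polynomial-time, truthful, individually rational and budget balanced mechanism for a general model of this task, and left its efficiency open. We show that its approximation ratio is unbounded. For autonomous vehicles, we then give a deterministic mechanism with the same four properties and a worst-case guarantee. With $N$ riders on a connected two-way road network, its social cost is $O(\log N)$ times the optimum for a horizon that is shorter by a factor $O(\log N)$. For long horizons, this is an $O(\log N)$-approximation of the optimum itself. The guarantee extends to strongly connected networks with a loss linear in their asymmetry. If running time is unrestricted, the best ratio of a deterministic, truthful, individually rational and budget balanced mechanism for autonomous vehicles is exactly $e/(e-1)$.

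## 1 Introduction

Sharing vehicles saves fuel and road space, but it makes some passengers wait or travel further. A good plan places these delays on the riders who mind them least. Only the riders know who that is, so the operator needs payments that reward honest reports. The payments must also cover the fuel and leave nobody worse off than in a taxi.

Earlier work falls into two streams. The first studies routing without incentives. When passengers may be set down and collected again, Charikar and Raghavachari [1998] give an $O(\log n)$-approximation for the tour length of one vehicle in an $n$-point metric. Gørtz et al. [2015] give an $O(\log^3 n)$-approximation for the makespan of a fleet. Other results concern latency [Blum et al., 1994; Post and Swamy, 2015; Das et al., 2018] or total distance without transfers [Zhao and Xiao, 2026]. These algorithms do not address the combination of private delay costs, fuel, vehicle sharing and an outside option.

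The second stream asks for dominant-strategy incentive compatibility (DSIC), individual rationality (IR) and budget balance (BB). Kleiner et al. [2011] treat one passenger per driver. Schwarzstein and Schouery [2020] allow several passengers and prove welfare bounds, but for a single driver and passengers who care only about whether they are served. In general cost sharing, Georgiou and Swamy [2012] and Dobzinski and Ovadia [2017] recover costs while losing a logarithmic factor in social cost, and such a loss is unavoidable there [Dobzinski et al., 2008].

The closest work is that of Iwase, Stein and Gerding [2021], whose model we use. Their main result (Theorem 2) is that a greedy mechanism, GARS-NIR, is DSIC, IR and BB and runs in polynomial time. Its budget balance assumes that an upper bound on the fuel cost is supplied. Its efficiency is measured only in experiments, and theoretical bounds are posed as an open problem. We know of no later solution.

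Assuming autonomous vehicles, we contribute the following.

- We show that the approximation ratio of GARS-NIR is unbounded, even on a path with three vertices.
- Our main result is a deterministic polynomial-time mechanism that is DSIC, IR and BB on every instance, with no externally supplied fuel bound. On strongly connected networks with asymmetry $\kappa$, where $\kappa=1$ for two-way roads, it is an $O(\kappa\log N)$-approximation when the horizon is long. For any horizon, the same ratio holds against the optimum for a horizon shorter by a factor $O(\kappa\log N)$. The ratio does not depend on fleet size, capacity, prices or the range of types.
- Without a limit on running time, we determine the best ratio of a deterministic DSIC, IR and BB mechanism over all networks and horizons. It is $e/(e-1)\approx1.582$.
- Unless P = NP, some condition on the horizon is necessary in the main result, and the exponent of $\kappa$ cannot be reduced.

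Section 2 presents the model. Section 3 treats unrestricted computation, and Section 4 develops the polynomial-time mechanism. Section 5 states the hardness results and Section 6 concludes. The appendices contain all proofs not given in the text.

## 2 The Model

### 2.1 The Ridesharing (RS) Problem

The road network is a directed graph $\mathcal G$. Crossing an edge takes one time step, and $\mathrm{dist}(u,v)$ is the length of a shortest path. There is a horizon $T$, a set $\mathcal N$ of $N\ge2$ riders, and $K\ge1$ vehicles of capacity $w$. Vehicle $k$ starts at $o_k$. Rider $i$ has origin $O_i$ and destination $D_i$, called her *endpoints*, and $T_i^0=\mathrm{dist}(O_i,D_i)$ lies in $[1,T]$.

An *allocation* $\pi$ specifies all movements up to time $T$. Each rider either takes a taxi or is *served* by the fleet. A served rider moves only inside vehicles, and may wait and switch vehicles at any vertex. Her travel time $T_i(\pi)$ is the first time at which she is at $D_i$. A taxi rider has $T_i(\pi)=T_i^0$. **Throughout the paper, vehicles are autonomous**, so they may move while empty.

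Let $\alpha\ge0$ and $\beta>0$ be the taxi labour cost and the fuel cost per step. Rider $i$ has taxi *fare* $a_i=(\alpha+\beta)T_i^0$ and value of time $\gamma_i\in[0,\gamma_{\max}]$. Her cost $c_i(\pi)$ is $\gamma_iT_i(\pi)$ if she is served, and $c_i^0=\gamma_iT_i^0+a_i$ otherwise. The fuel cost $c_F(\pi)$ is $\beta$ times the distance driven by the fleet. The *social cost* is
$$C_F(\pi)=\sum_i c_i(\pi)+c_F(\pi).$$
Let $\mathrm{OPT}(H)$ be the least social cost of an allocation whose served riders all arrive by time $H$, and let $\mathrm{OPT}=\mathrm{OPT}(T)$.

If $\mathcal G$ is strongly connected, let $\Delta$ be its diameter and put
$$d(u,v)=\max\{\mathrm{dist}(u,v),\mathrm{dist}(v,u)\},\qquad \kappa=\max_{u\ne v}\frac{d(u,v)}{\mathrm{dist}(u,v)}.$$
Then $d$ is a metric, and we call $\kappa$ the *asymmetry*. We also write
$$d_i=d(O_i,D_i),\qquad r_i=\max\{d_i,\ \min_k d(o_k,O_i)\},\qquad L=\lceil\log_2N\rceil .$$
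For a vector $y$ and a set $S$, we write $y(S)=\sum_{i\in S}y_i$. All constants hidden by $O(\cdot)$ are absolute.

### 2.2 Mechanism Design Formulation

Only the types $\gamma_i$ are private. A *mechanism* deterministically maps the reported types to an allocation and payments $x_i$, with $x_i=0$ for taxi riders. Rider $i$ has utility $-c_i-x_i$. We require three properties at every profile:

- **BB:** $\sum_i x_i\ge c_F(\pi)$.
- **IR:** $c_i(\pi)+x_i\le c_i^0$ for every truthful rider $i$.
- **DSIC:** reporting $\gamma_i$ maximizes the utility of $i$, whatever the others report.

A mechanism has *ratio* $\rho$ if $C_F(\pi)\le\rho\cdot\mathrm{OPT}$ under truthful reports. Polynomial time means polynomial in $N$, $K$, $T$, the size of $\mathcal G$ and the bit length of the rational inputs.

## 3 A VCG-based Mechanism

Iwase et al. observe that the Vickrey–Clarke–Groves (VCG) mechanism can run a deficit, and they repair this by counting fuel several times in its objective. The Potential Mechanism of Dobzinski and Ovadia [2017] also changes the objective so that marginal contributions cover the cost. We follow this approach, with a correction that exploits the public fares.

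Let $A(\pi)$ be the sum of the fares of the riders served by $\pi$, and define
$$\varphi(A,F)=\int_0^A\min\{1,\max\{F/s,\,1/e\}\}\,ds,\qquad J(\pi)=\sum_i c_i(\pi)+\varphi(A(\pi),c_F(\pi)).$$
Let $J^*$ be the minimum of $J$, and let $J_i^*$ be its minimum over allocations in which $i$ takes a taxi. The *fare-based VCG mechanism* (FVCG) chooses a minimizer $\pi$ with $A(\pi)\ge c_F(\pi)$ and charges
$$x_i=(J^*-c_i(\pi))-(J_i^*-c_i^0). \tag{1}$$
Such a minimizer exists. If $A(\pi)<c_F(\pi)$, then $\varphi=A(\pi)$, so sending everyone by taxi and moving no vehicle is at least as good.

**Theorem 1.** *With autonomous vehicles, FVCG is DSIC, IR and BB and has ratio $e/(e-1)$ for every network and horizon. No deterministic DSIC, IR and BB mechanism has a smaller constant ratio on all instances.*

The reason is that each served rider pays at least her fare times the slope of $\varphi$. This slope is at least $c_F/A$, which gives BB. The floor $1/e$ keeps $J$, up to an additive constant, within a factor $e/(e-1)$ of the social cost. However, FVCG solves the routing problem exactly, so it does not scale.

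## 4 Phased Mechanisms

We first explain why the existing greedy mechanism is not enough. We then construct a selection rule, place it inside a timetable, and add admission tests and payments.

### 4.1 Monotonicity and Inefficiency of the Greedy Mechanism

An allocation rule admits DSIC payments exactly when each $T_i$ is nonincreasing in the report of $i$ [Myerson, 1981; Archer and Tardos, 2001]. This condition concerns exact arrival times. An algorithm that only guarantees a monotone deadline does not meet it.

GARS-NIR achieves monotonicity by routing riders in order of their reports. To obtain IR, it keeps rider $i$ only if her delay $T_i-T_i^0$ at report zero is at most $(a_i-x_i^0)/\gamma_{\max}$, where $x_i^0\ge0$ is a base payment.

**Proposition 1.** *The ratio of GARS-NIR is unbounded for every $N$ and every $T\ge2$, even when $\kappa=1$.*

*Proof.* Take a two-way path $u,v,v'$ with one vehicle of capacity $N$ at $u$. All riders travel from $v$ to $v'$ and have type $0$. Let $\gamma_{\max}>\alpha+\beta$. A served rider is delayed by at least one step, so everyone is sent by taxi, at cost $N(\alpha+\beta)$. The optimum is $2\beta$, and $\alpha/\beta$ is arbitrary. ∎

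### 4.2 Design of a Monotone Selection Rule

We will repeatedly choose which riders get an early service of limited size. The following rule raises a price for capacity until demand fits. It uses the parametric chain familiar from scheduling [Sidney, 1975] and submodular optimization [Topkis, 1978].

Let $C$ be a finite set, let $f$ be a nondecreasing submodular function on its subsets with $f(\emptyset)=0$, and let $B>0$. For weights $y\in\mathbb R_{\ge0}^C$ and a price $\lambda\ge0$, put
$$g_\lambda(y)=\min_{S\subseteq C}\ \{y(C\setminus S)+\lambda f(S)\}.$$
Let $S_\lambda(y)$ be the inclusion-minimal minimizer, and let $\lambda(y)$ be the least $\lambda$ with $f(S_\lambda(y))\le B$. Define
$$S(y)=S_{\lambda(y)}(y),\qquad P(y)=g_{\lambda(y)}(y).$$

**Lemma 1.** *$S(y)$ and $P(y)$ are well defined and can be computed in polynomial time from an oracle for $f$. Moreover:*

1. *$f(S(y))\le B$ and $y(C\setminus S(y))\le P(y)$.*
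2. *If $i\in S(y)$, then increasing $y_i$ leaves the whole set $S(y)$ unchanged.*
3. *$P$ is nondecreasing in each weight, and $P(y)\le2y(C\setminus S')$ whenever $f(S')\le B/2$.*
4. *For each $y$ there are numbers $p_i\ge0$ with $p(C)=P(y)$ such that $z\le y_i$ and $i\notin S(z,y_{-i})$ imply $z\le p_i$.*

Part 2 will give monotonicity and part 3 will give efficiency. Part 4 bounds the weights at which riders would have lost, which will control the payments.

### 4.3 Design of the Timetable

From now on, $\mathcal G$ is strongly connected and distances refer to $d$. A *service* for a set $S$ of riders is a plan in which some vehicles leave their starting vertices, bring every rider of $S$ from her origin to her destination, and return. A service remains feasible if riders are absent or get off early.

Following Charikar and Raghavachari [1998], we route along trees. A *tree* will mean a rooted tree whose nodes are placed at vertices of $\mathcal G$, with each edge at least as long as the distance between its ends. It *carries* $S$ if each $i\in S$ has designated nodes at $O_i$ and $D_i$. Let $\delta_i$ be the tree distance between these two nodes. The *work* of $S$ is
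$$W(S)=(\text{length of the subtree spanned by the root and the nodes of }S)+\frac1w\sum_{i\in S}\delta_i .$$
The *height* of a tree is the greatest length of a path from its root.

**Lemma 2.** *Suppose a tree of height $h$ carries $S$, and $m\ge1$ vehicles start within distance $\rho$ of its root. A service for $S$ by these vehicles, of duration $O(h+\rho+W(S)/m)$, can be computed in polynomial time.*

The next lemma expresses the possibility of an early arrival as a submodular constraint, to which Lemma 1 applies.

**Lemma 3.** *Let $t\ge1$. Any set of riders with $r_i\le t$ can be partitioned, in polynomial time and without using reports, into clusters. Each cluster $C$ has a vehicle set $X_C$, a budget $B_C>0$, and a polynomial-time computable nondecreasing submodular function $f_C$ with $f_C(\emptyset)=0$, such that:*

1. *The sets $X_C$ are disjoint. Each vehicle of $X_C$ starts within distance $O(tL)$ of every endpoint of $C$.*
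2. *If $S\subseteq C$ and $f_C(S)\le B_C$, a service for $S$ by $X_C$ of duration $O(tL)$ can be computed from $S$ in polynomial time.*
3. *Let $\pi$ be any allocation. Let $S$ consist of the riders of $C$ who are served by $\pi$ with $T_i(\pi)\le t/\kappa$, together with those who have $r_i\le t/N$. Then $f_C(S)\le B_C/2$.*

We write $S_C$ and $P_C$ for the rule of Lemma 1 applied to $f_C$ and $B_C$.

Fix a sufficiently large constant $\eta'$, and then a sufficiently large constant $\eta$ divisible by four. Assume $T\ge\eta L$. Let $t^*$ be the largest power of two with $\eta t^*L\le T$, and set
$$H=\frac{T}{2\eta\kappa L}<\frac{t^*}{\kappa}.$$

**Candidates.** Apply Lemma 3 with $t=t^*$ to all riders with $r_i\le t^*$. Call the resulting clusters *closing clusters*. Let $R_1$ be the union of their sets $S_C(a)$, where the weights are the public fares.

Next, run the 3-approximation of Hajiaghayi and Jain [2006] on two prize-collecting Steiner forest instances, each with edge costs $\beta d$ and penalties $a_i$. In the first, rider $i$ asks to connect $O_i$ to $D_i$. In the second, all starting vertices of vehicles are merged, and she asks to connect $O_i$ to the merged vertex.

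The set $R$ of *candidates* consists of the riders of $R_1$ who are connected in both solutions. Let $\mathcal F$ be a spanning forest of the union of the solutions, with the merge undone. Discard its components that contain no endpoint of a candidate. Each remaining component $Q$ has length $\ell_Q\ge1$ and contains the start of some vehicle. Fix one such vehicle as its *home vehicle*. Put
$$M=\sum_Q\ell_Q+\frac1w\sum_{i\in R}d_i .$$

**Lemma 4.** *For every type profile, $a(\mathcal N\setminus R)+\beta M=O(\kappa)\,\mathrm{OPT}(H)$.*

**Pieces and groups.** Fix a depth-first tour of each component $Q$. Give each candidate endpoint in $Q$ the position in $[0,2\ell_Q)$ at which the tour first visits it. An *$s$-piece* of $Q$ is a nonempty set consisting of all such endpoints with positions in an interval $[js,(j+1)s)$, $j\in\mathbb Z$. The points of an $s$-piece, taken in order, form a path of length at most $s$. Each $s$-piece lies in a unique $2s$-piece, its *parent*.

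**Lemma 5.** *In polynomial time, $R$ can be partitioned into groups with the following properties. All riders of a group $g$ lie in one component and have $s_g/2<d_i\le s_g$, for a power of two $s_g$. The group is carried by a tree of height $O(s_gL)$, rooted at a candidate endpoint in that component. The works $W_g$ of the groups satisfy $\sum_gW_g=O(LM)$.*

**Phases.** The timetable has phases $t=1,2,4,\dots,t^*$. Phase $t$ consists of a *regular slot* followed by an *express slot*, each of length $\eta tL/4$. It therefore ends before time $\eta tL\le T$.

A group $g$ is *due* in phase $t$ if $s_g\le t$ and it was not scheduled in an earlier phase. For a $tL$-piece $q$, let $W_q$ be the total work of the due groups rooted in $q$. If $W_q>0$, the piece requests
$$m_q=\lceil W_q/(tL)\rceil$$
vehicles. A vehicle is *near* $q$ if it starts within distance $\eta'tL$ of a point of $q$.

Let $W_Q$ be the total work of all groups in component $Q$. Call $Q$ *small* in phase $t$ if $t\ge2\ell_Q$ and $tL\ge W_Q$. A small component has one piece, which requests at most one vehicle. These requests are handled first and receive their home vehicles. Each other requesting piece, in a fixed order, then takes untaken near vehicles until it has $m_q$ or none remain.

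A piece that obtains $m_q$ vehicles is *satisfied*, and its due groups are *scheduled*: these vehicles run a service for them in the regular slot. Any other requesting piece is *starved*, and the riders of its due groups are *waiting*. Let $Y_t$ be the set of vehicles taken in phase $t$, including those taken by starved pieces. Nothing so far depends on the reports.

**Express slots.** Let $\varepsilon=\beta/(NT)$. For $z\ge0$, let $z^+$ be the least number of the form $\varepsilon2^j$, $j=0,1,\dots$, that is at least $z$. Given reports $\gamma$, define
$$y_i^t=\min\{\gamma_i^+\,tL,\ a_i\}.$$
In a phase $t<t^*$, apply Lemma 3 to the waiting riders with $r_i\le t$. Each cluster $C$ runs its service for $S_C(y^t)$ in the express slot. In phase $t^*$, each closing cluster that contains a waiting rider runs its service for $S_C(a)$.

A rider may appear in several services. She uses only the first, and her seats in the others stay empty. In particular, being selected for an express service does not change whether she counts as waiting in later phases. Hence all clusters are independent of the reports.

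**Lemma 6.** *The timetable is feasible, and every candidate appears in some service. For all reports, its fuel cost is at most*
$$\bar c_F=\beta\eta\sum_t tL\,|Y_t|,$$
*and $\bar c_F=O(\beta LM)$.*

The idea is that express services use only vehicles near starved pieces, and all of those belong to $Y_t$. A vehicle taken by a starved piece is either taken again in the next phase or can be charged to work scheduled in that phase. Since phase lengths double, the charges form a geometric series.

### 4.4 Monotonic Phased Ridesharing Mechanism

Fix the reports of the other riders. For a candidate $i$ and $z\ge0$, let $\tau_i(z)$ be the time at which her first service first brings her to $D_i$ when she reports $z$.

**Lemma 7.** *The function $\tau_i$ is nonincreasing.*

*Proof.* Consider the first service containing $i$, and increase her report. Regular and closing services do not depend on reports. An express service containing $i$ keeps exactly the same riders by Lemma 1(2), and hence the same plan. So she either arrives at the same time or moves to an earlier slot. ∎

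We now decide who is served. Let $t_i$ be the least power of two that is at least $r_i$, and define
$$U_i=\int_0^{\gamma_i^+}\tau_i(z)\,dz,\qquad \Psi(\gamma)=\eta\sum_{i\in R}y_i^{t_i}+2\eta\sum_{t<t^*}\sum_{C}P_C(y^t),$$
where $C$ ranges over the clusters of phase $t$.

**Lemma 8.** *$\Psi$ is nondecreasing in every report, and for every profile $\gamma$,*
$$\sum_{i\in R}\min\{U_i,a_i\}\le\Psi(\gamma)=O(\kappa L)\,\mathrm{OPT}(H),$$
*where $\mathrm{OPT}(H)$ is evaluated at $\gamma$.*

Thus $\Psi$ bounds the fares lost by turning away riders whose $U_i$ is large. If the remaining fares are large compared with $\bar c_F$, they pay for the fuel. If not, taxis for everyone are already a good solution. This leads to the *phased allocation for ridesharing* (PARS).

> **Algorithm 1: PARS**
>
> 1. If $\mathcal G$ is not strongly connected or $T<\eta L$, send everyone by taxi and stop.
> 2. Compute the timetable, $\bar c_F$, $\Psi(\gamma)$ and the numbers $U_i$.
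> 3. If $a(R)<2\Psi(\gamma)+2\bar c_F$, send everyone by taxi, move no vehicle, and stop.
> 4. Run the timetable. Serve each candidate with $U_i\le a_i/2$ in her first service. All other riders take taxis.
> 5. Charge each served rider according to (2).

Let $\hat T_i(z)=T_i-T_i^0$ be the delay of $i$ under steps 1–4 when she reports $z$. It is zero when she takes a taxi. A served rider pays
$$x_i=a_i-\gamma_i\hat T_i(\gamma_i)-\int_{\gamma_i}^{\gamma_{\max}}\hat T_i(z)\,dz. \tag{2}$$
This is the usual single-parameter payment, normalized by the taxi option. We can now state the main result.

**Theorem 2.** *With autonomous vehicles, PARS is deterministic, DSIC, IR and BB and runs in polynomial time on every instance. If the network is strongly connected with asymmetry $\kappa$, its allocation $\pi$ satisfies*
$$C_F(\pi)=O(\kappa\log N)\cdot\mathrm{OPT}\!\left(\frac{T}{2\eta\kappa L}\right).$$
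*If in addition $T\ge8\eta\kappa LN\Delta$, then $C_F(\pi)=O(\kappa\log N)\cdot\mathrm{OPT}$.*

## 5 Hardness Results

The efficiency bound in Theorem 2 has a condition on the horizon and grows with the asymmetry. Neither feature can be removed, even by an algorithm that knows all types and ignores payments.

**Proposition 2.** *Unless P = NP, no polynomial-time algorithm has ratio $2^N$ for all horizons, even when $\kappa=1$.*

**Proposition 3.** *Fix $\xi>0$ and $b\ge0$. Unless P = NP, no polynomial-time algorithm has ratio $O(\kappa^{1-\xi}N^b)$ on strongly connected networks, even when $T\ge8\eta\kappa LN\Delta$.*

## 6 Conclusions

For autonomous fleets, DSIC, IR and BB together cost a factor of exactly $e/(e-1)$ in the worst case for deterministic mechanisms. In polynomial time, they are compatible with an $O(\log N)$ ratio on connected two-way networks with a long horizon. Both results rely on the taxi fares being public.

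We do not show that the factor $\log N$ is optimal. PARS uses vehicle switching, its constants are not tuned for practice, and it may collect much more than the fuel cost. Guarantees for vehicles that need a driver, or for riders who will not switch, remain open.

## Appendix A: Hardness of Approximating the Ridesharing Problem

In both reductions, $\beta=1$, $w=N$ and all types are zero.

### Proof of Proposition 2

We adapt the NP-hardness reduction of Iwase et al. [2021]. Take a connected undirected graph on $n\ge3$ vertices as a two-way network. Place one vehicle at a vertex $s$, and at every other vertex place a rider with destination $s$. Set $T=n$ and $\alpha=n2^N$.

All riders can be served if and only if the graph has a Hamiltonian cycle. In that case $\mathrm{OPT}\le n$. Otherwise someone takes a taxi, and $\mathrm{OPT}>n2^N$. ∎

### Proof of Proposition 3

We may assume $\xi\le1$. Take a satisfiability instance with $n$ variables and $m$ nonempty clauses. Let $N=n+m$ and $Z=N^p$, where $p$ is an integer with $p\xi>b+1$.

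Create vertices $s$ and $s'$ and one vertex for each variable, literal and clause. Add edges from $s$ to each variable, from each variable to its two literals, from each literal to the clauses containing it, and from each literal and clause to $s'$. Add a return path of length $Z$ from $s'$ to $s$. The network is strongly connected, and $\kappa\le\Delta\le Z+6$.

Place $n$ vehicles at $s$ and $m$ vehicles at each literal. Each variable vertex and each clause vertex is the destination of one rider starting at $s$. Set $\alpha=Z$ and $T=8\eta LN(Z+6)^2$.

Suppose the formula is satisfiable. Send one vehicle from $s$ through each variable to its true literal. Each clause rider travels to a true literal of her clause and continues in a vehicle that starts there. The cost is at most $2n+m\le2N$.

Conversely, consider an allocation of cost less than $Z$. Nobody takes a taxi and no vehicle completes the return path. The variable riders force exactly one vehicle from $s$ to each variable, and that vehicle reaches at most one of the two literals. Each clause rider must pass through a literal chosen in this way, so the formula is satisfiable.

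Since $\kappa^{1-\xi}N^b\cdot2N=o(Z)$, an algorithm with the stated ratio would decide satisfiability. ∎

## Appendix B: Complete Proofs

We use the following published results.

**(F1)** A rational submodular function given by an oracle can be minimized in polynomial time [Grötschel et al., 1981]. Its minimizers are closed under union and intersection, and the minimal one can also be found in polynomial time.

**(F2)** For nondecreasing submodular $f$ with $f(\emptyset)=0$, and for $y\ge0$ and $\lambda\ge0$ [Edmonds, 1970],
$$g_\lambda(y)=\max\{p(C):\ 0\le p\le y,\ \ p(S)\le\lambda f(S)\text{ for all }S\subseteq C\}.$$

**(F3)** For an $n$-point metric, one can deterministically compute in polynomial time a distribution on polynomially many rooted trees whose leaves are the points. Each tree has height at most a constant times the diameter, and the expected tree distance of each pair is $O(\log n)$ times its distance [Fakcharoenphol et al., 2004; Charikar et al., 1998]. The nodes are clusters of a hierarchical decomposition. After placing each cluster at one of its points and scaling lengths by a constant, these are trees in the sense of Section 4.3.

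**(F4)** Prize-collecting Steiner forest asks for an edge set that minimizes its cost plus the penalties of the pairs it leaves disconnected. It has a deterministic polynomial-time 3-approximation [Hajiaghayi and Jain, 2006].

### Proof of Theorem 1

*Incentives.* The quantity $J_i^*-c_i^0$ does not depend on the report of $i$. So (1) is a Groves payment for the objective $J$, and FVCG is DSIC. Since $J^*\le J_i^*$, it is IR. If $i$ takes a taxi, then $J_i^*=J^*$ and $x_i=0$.

*Budget balance.* Write $A=A(\pi)$ and $F=c_F(\pi)\le A$. The case $A=0$ is trivial. Move a served rider $i$ to a taxi and leave all vehicle routes unchanged. This shows that
$$J_i^*\le J^*-c_i(\pi)+c_i^0+\varphi(A-a_i,F)-\varphi(A,F).$$
The integrand of $\varphi$ is at least $F/A$ on $(0,A]$. Hence $x_i\ge a_iF/A$, and the payments sum to at least $F$.

*Ratio.* For any allocation, with $A$ and $F$ defined in the same way,
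$$J-\frac{a(\mathcal N)}e=\sum_i\gamma_iT_i+\Big(1-\frac1e\Big)(a(\mathcal N)-A)+\Big(\varphi(A,F)-\frac Ae\Big).$$
The last term is at most $(1-1/e)F+\int_F^{eF}(F/s-1/e)\,ds=F$. When $A\ge F$, it is at least $(1-1/e)F$. So for an optimal allocation $\pi^*$,
$$(1-1/e)\,C_F(\pi)\le J(\pi)-a(\mathcal N)/e\le J(\pi^*)-a(\mathcal N)/e\le C_F(\pi^*).$$

*Lower bound.* We use the revenue argument for large excludable public goods (see Norman [2004]) with an equal-revenue distribution. Fix $\xi\in(0,1)$. On a two-way path, place one vehicle of capacity $N$ at distance $N$ from the common origin of all riders. Their destination is the next vertex. Let $T=N+1$, $\beta=1$, $a=\alpha+1=e/(1+\xi)$ and $\gamma_{\max}=a/N$. A served rider is delayed by exactly $N$ steps, so she values being served at $v_i=a-N\gamma_i$.

Draw the $v_i$ independently as follows. Take $u\in[a/e,a]$ with $\Pr[u\ge p]=a/(ep)$ on that interval, and round it down to a multiple of $a/N$. Then
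$$p\Pr[v_i\ge p]\le a/e\ \ (p\ge0),\qquad \Pr[v_i=a]=1/e,\qquad \mathbb E v_i\ge2a/e-a/N .$$

Consider a DSIC, IR and BB mechanism, and fix $v_{-i}$. Suppose $i$ is served at some value in the support, and let $p$ be the least such value. By DSIC she pays the same amount whenever she is served, and by IR this amount is at most $p$. By DSIC again, she is served at $v_i=a$. Her expected payment is at most $p\Pr[v_i\ge p]\le a\Pr[v_i=a]$.

Let $\mathcal Z$ be the event that someone is served. Averaging over $v_{-i}$ gives $\mathbb Ex_i\le a\Pr[v_i=a\text{ and }\mathcal Z]$. Let $X$ count the riders with $v_i=a$. Using BB and $\mathbb E|X-N/e|\le\sqrt N$,
$$N\Pr[\mathcal Z]\le a\,\mathbb E[X\mathbf 1_{\mathcal Z}]\le\frac N{1+\xi}\Pr[\mathcal Z]+a\sqrt N .$$
Hence $\Pr[\mathcal Z]\to0$ as $N\to\infty$, and the expected social cost is at least $(1-o(1))Na$.

Serving everyone has expected cost
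$$(N+1)(1+a-\mathbb Ev_i)\le(1+o(1))\,Na\Big(1-\frac{1-\xi}e\Big).$$
Letting $N\to\infty$ and then $\xi\to0$ proves the bound. ∎

### Proof of Lemma 1

Write $G_{\lambda,y}(S)=y(C\setminus S)+\lambda f(S)$, which is submodular in $S$. We first show that
$$\lambda'\ge\lambda,\ \ y'\le y\quad\Longrightarrow\quad S_{\lambda'}(y')\subseteq S_\lambda(y). \tag{3}$$
Let $A=S_\lambda(y)$ and $A'=S_{\lambda'}(y')$. Since $f$ is nondecreasing,
$$G_{\lambda',y'}(A\cup A')-G_{\lambda',y'}(A)\ \ge\ G_{\lambda,y}(A\cup A')-G_{\lambda,y}(A)\ \ge\ 0.$$
Submodularity gives $G_{\lambda',y'}(A\cap A')\le G_{\lambda',y'}(A')$, so $A'\subseteq A$ by minimality.

For $\lambda'$ slightly above $\lambda$, the set $S_{\lambda'}(y)$ is also a minimizer at $\lambda$, so it equals $S_\lambda(y)$ by (3). Also $f(S_\lambda(y))\le y(C)/\lambda$ for $\lambda>0$. Hence $\lambda(y)$ exists.

By (3), the concave function $\lambda\mapsto g_\lambda(y)$ has at most $|C|+1$ linear pieces. Its breakpoints can be found by repeatedly intersecting two known supporting lines and applying (F1) at the intersection. Each call finds a new slope or confirms a breakpoint. The price $\lambda(y)$ is zero or a breakpoint, which gives the running time.

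*Part 1* follows from the definitions.

*Part 2.* By (3), for every $\lambda\le\lambda(y)$ all minimizers contain $i$. Increasing $y_i$ changes only the values of sets that omit $i$, and it increases them. So the minimizers at all these prices are unchanged, and so are $\lambda(y)$ and $S(y)$.

*Part 3.* By (3), $\lambda(y)$ is nondecreasing in $y$. Since $g$ is nondecreasing in both arguments, $P$ is nondecreasing. If $\lambda(y)=0$, then $P(y)=0$. Otherwise some set with $f>B$ is a minimizer just below $\lambda(y)$, and by continuity also at $\lambda(y)$. Thus $P(y)\ge\lambda(y)B$, and
$$P(y)\le y(C\setminus S')+\lambda(y)B/2\le y(C\setminus S')+P(y)/2 .$$

*Part 4.* Let $p$ attain the maximum in (F2) at $\lambda=\lambda(y)$. Suppose $p_i<z\le y_i$, and put $y'=(z,y_{-i})$. Every set $S$ that omits $i$ has
$$G_{\lambda,y'}(S)>p(C)=g_\lambda(y)\ge g_\lambda(y').$$
So $i\in S_\lambda(y')$. Since $\lambda(y')\le\lambda$, (3) gives $i\in S(y')$. ∎

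### Proof of Lemma 2

Assume $S\ne\emptyset$ and keep only the subtree spanned by the root and the nodes of $S$. Put $W=W(S)$ and $s=h+3W/m$. The vehicles first drive to the root. In a first round, they bring each rider up to the lowest common ancestor of her two nodes.

Take a depth-first tour of the tree. For each rider $i$, insert a dummy stretch of length $\delta_i/w\le2h$ at the first visit to her origin. The padded tour has length at most $2W<ms$. Cut it into at most $m$ intervals of length $s$, one per vehicle. Assign each rider to the interval in which her stretch begins.

The riders of one vehicle have $\sum\delta_i/w\le s+2h\le3s$. Their origins and the root span a subtree of length at most $s+h\le2s$. The vehicle explores this subtree depth first. After finishing the part below an edge, it ferries across that edge those of its riders who must go higher, $w$ at a time. If there are $n$ such riders, it crosses the edge at most $2+2n/w$ times in total. It is therefore back at the root within $2(2s)+2(3s)=10s$ steps.

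For the second round, construct the same plan with destinations in place of origins and reverse it in time. This is possible because each tree edge can be driven in either direction within its length. Finally, the vehicles return to their starts. The total duration is at most $20s+2\rho$. ∎

### Two Auxiliary Lemmas

The first is the ball-growing argument used for sparse covers [Awerbuch and Peleg, 1990].

**Lemma 9.** *Suppose each of at most $N$ riders has a nonempty set $E_i$ of at most $N$ items. In polynomial time, the riders can be partitioned into clusters $C$ with pairwise disjoint sets $X_C\subseteq E(C):=\bigcup_{i\in C}E_i$ such that $|E(C)|\le2|X_C|$. Moreover, $E(C)$ has a spanning tree with $O(L)$ levels in which each edge joins two items of a common set $E_i$, $i\in C$.*

*Proof.* Let $X_0$ consist of one item of a remaining rider. Let $C_j$ be the set of remaining riders whose sets meet $X_j$, and let $X_{j+1}=E(C_j)\supseteq X_j$. Stop at the first $j$ with $|X_{j+1}|\le2|X_j|$. There are at most $N^2$ items, so $j\le2L$. Output $C=C_j$ and $X_C=X_j$. The growth process gives the spanning tree.

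Remove $C$ and repeat. No remaining rider has an item in $X_C$, so the sets $X_C$ are disjoint. ∎

**Lemma 10.** *Let $n_Q(s)$ be the number of $s$-pieces of $Q$. If $s$ ranges over a doubling sequence bounded by $\bar s$, then $\sum_s s\,n_Q(s)=O(L\ell_Q+\bar s)$.*

*Proof.* For $s\le\ell_Q/N$, use $n_Q(s)\le2N$. These terms sum to at most $4\ell_Q$. There are $O(L)$ terms with $\ell_Q/N<s<2\ell_Q$, each at most $s+2\ell_Q\le4\ell_Q$. For $s\ge2\ell_Q$ we have $n_Q(s)=1$, and these terms sum to at most $2\bar s$. ∎

### Proof of Lemma 3

Let $E_i$ be the set of vehicles that start within distance $2t$ of $O_i$, keeping only the nearest $N$ if there are more. Apply Lemma 9. Adjacent vehicles in the spanning tree start within distance $4t$ of each other. So the endpoints of $C$ and the starts of $E(C)$ together have diameter $O(tL)$. This proves part 1.

Apply (F3) to the endpoints of $C$, and let $f_C(S)$ be the expected work of $S$. In each tree, work is a weighted coverage function plus a nonnegative additive function. So $f_C$ is nondecreasing and submodular, and $f_C(\emptyset)=0$. Set $B_C=\eta_0tL|X_C|$, for a constant $\eta_0$ fixed below. If $f_C(S)\le B_C$, choose the first tree in the support in which $W(S)\le B_C$. Lemma 2 gives part 2.

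For part 3, let $n=|E(C)|$. We claim that $\sum_{i\in S}d_i/w=O(tn)$, and that the endpoints of $S$ lie in a connected graph of length $O(tn)$. Begin with the spanning tree on the starts of $E(C)$, whose length is at most $4tn$. Any rider $i\in C$ can be attached to it at cost $2r_i$, since $E_i$ contains a nearest vehicle. If $n\ge N$, the claim follows from $d_i\le r_i\le t$.

Suppose $n<N$, so that no set $E_i$ with $i\in C$ was truncated. The riders with $r_i\le t/N$ contribute $O(t)$ to both quantities. Consider a rider $i\in C$ whom $\pi$ serves by time $t/\kappa$. Any vehicle that carries her before her arrival meets her at a vertex within distance $t$ of both its start and $O_i$. It therefore belongs to $E(C)$.

Up to time $t/\kappa$, each vehicle of $E(C)$ follows a walk of $d$-length at most $t$. These walks cover the endpoints of all such riders. By the capacity constraint, the distances $d_i$ of these riders sum to at most $wtn$. Adding the walks to the graph proves the claim.

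Doubling and shortcutting the graph gives a path of length $O(tn)$ through the endpoints of $S$ alone. In any of the trees, the image of this path and one path to the root contain the subtree spanned by $S$. By (F3),
$$f_C(S)=O(tL)+O(L)\cdot O(tn)=O(tL|X_C|).$$
Choose $\eta_0$ to be twice the implied constant. ∎

### Proof of Lemma 4

Let $\pi^*$ attain $\mathrm{OPT}(H)$, and let $\mathcal N_0$ be its set of taxi riders. A rider served by $\pi^*$ is reached by a vehicle and travels to her destination, so
$$r_i\le\kappa T_i(\pi^*)\le t^*. \tag{4}$$
Thus all riders with $r_i>t^*$ lie in $\mathcal N_0$. By Lemma 3(3) and parts 1 and 3 of Lemma 1, each closing cluster has $a(C\setminus S_C(a))\le2a(C\cap\mathcal N_0)$. Hence $a(\mathcal N\setminus R_1)\le2a(\mathcal N_0)$.

The edges driven in $\pi^*$ connect the origin of each served rider to her destination and to the start of a vehicle. So each Steiner forest instance has a solution of value at most $\kappa c_F(\pi^*)+a(\mathcal N_0)\le\kappa\,\mathrm{OPT}(H)$. By (F4),
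$$\beta\sum_Q\ell_Q+a(R_1\setminus R)\le6\kappa\,\mathrm{OPT}(H).$$

Finally, capacity gives $\beta\sum_{i\notin\mathcal N_0}T_i^0/w\le c_F(\pi^*)$, and every rider has $\beta T_i^0/w\le a_i$. Therefore $\beta\sum_i d_i/w\le\kappa\,\mathrm{OPT}(H)$. ∎

### Proof of Lemma 5

Fix a component $Q$ and a power of two $s$. Consider the candidates in $Q$ with $s/2<d_i\le s$. If there are any, then $s<2\ell_Q$. Let $E_i$ consist of the $s$-pieces containing $O_i$ and $D_i$. Apply Lemma 9 and take its clusters as groups.

For a group $g$, take the path through each piece of $E(g)$. Join the first points of these paths along the spanning tree of Lemma 9, by edges of length $3s$. This length suffices because adjacent pieces contain the two endpoints of one rider. Root the result at the first point of the root piece.

This tree has height $O(sL)$ and length at most $4s|E(g)|\le8s|X_g|$. Since $s<2d_i$,
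$$W_g\le8s|X_g|+O(L)\sum_{i\in g}d_i/w .$$
For fixed $Q$ and $s$, the sets $X_g$ are disjoint, so their sizes sum to at most $n_Q(s)$. Summing over $s$ with Lemma 10, and then over $Q$, gives $\sum_gW_g=O(LM)$. ∎

### Proof of Lemma 6

*Feasibility.* For a satisfied piece $q$, attach the trees of its due groups to the path through $q$. The resulting tree has height $O(tL)$ and work at most $W_q+tL\le2m_qtL$. The vehicles of $q$ are near it. This includes the home vehicle of a small component, since then $\ell_Q\le t$. By Lemma 2, the service fits in the regular slot once $\eta$ is large enough in terms of $\eta'$.

Express services fit by Lemma 3(2). Services in the same slot use disjoint vehicles, and all vehicles are back at their starts when the slot ends.

Every group has $s_g\le t^*$. So a candidate whose group is never scheduled is waiting in phase $t^*$. She belongs to $S_C(a)$ for her closing cluster, whose service is then run.

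*Only vehicles of $Y_t$ move in phase $t$.* This is clear for the regular slot. A cluster $C$ that runs an express service contains a waiting rider. The root of her group lies in a starved piece $q$, within distance $O(tL)$ of her origin. By Lemma 3(1), every vehicle of $X_C$ is near $q$, once $\eta'$ is large enough. All vehicles near a starved piece have been taken, so $X_C\subseteq Y_t$. Hence the fuel cost is at most $\bar c_F$.

*The size of $\bar c_F$.* For $t<t^*$, let $\sigma_t=tL\sum_qm_q$, summed over the satisfied pieces of phase $t$. Define $\sigma_{t^*}$ in the same way, but summed over all requesting pieces. We have $tLm_q\le W_q+tL$, and each group contributes its work to these sums only once.

When a component is small, all its remaining groups are due and are scheduled. So $Q$ makes requests only in phases with $tL\le\max\{4L\ell_Q,2W_Q\}$. Lemmas 10 and 5 give
$$\sum_t\sigma_t\le\sum_gW_g+\sum_QO(L\ell_Q+W_Q)=O(LM).$$

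Let $z_t=tL|Y_t|$, so that $z_{t^*}\le\sigma_{t^*}$. For $t<t^*$, split $Y_t$ according to the piece that took each vehicle.

- Satisfied pieces contribute $\sigma_t$ to $z_t$.
- A starved piece $q$ takes fewer than $W_q/(tL)$ vehicles, and its due groups are still due in its parent. So starved pieces whose parents are satisfied in phase $2t$ contribute at most $\sigma_{2t}$.
- If $q$ and its parent are both starved, the vehicles taken by $q$ are near the parent and therefore lie in $Y_{2t}$. Such pieces contribute at most $tL|Y_{2t}|=z_{2t}/2$.

Thus $z_t\le\sigma_t+\sigma_{2t}+z_{2t}/2$. Summing over $t$ gives $\sum_tz_t\le4\sum_t\sigma_t=O(LM)$. ∎

### Proof of Lemma 8

The clusters do not depend on the reports, and each weight $y_i^t$ is nondecreasing in $\gamma_i$. So $\Psi$ is nondecreasing by Lemma 1(3).

*The lower bound on $\Psi$.* If $i$ belongs to a cluster of a phase $t<t^*$, let $p_i^t$ be her number from Lemma 1(4) at the weights $y^t$. Otherwise let $p_i^t=0$. It suffices to prove
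$$\min\{U_i,a_i\}\le\eta\,y_i^{t_i}+2\eta\sum_{t<t^*}p_i^t, \tag{5}$$
because the right-hand sides sum to $\Psi$. If $y_i^{t_i}=a_i$ or some $p_i^t\ge a_i$, then (5) is immediate. Assume otherwise.

Let $i$ report $z\le\gamma_i^+$, and let her first service be in phase $t'$. If $t'\le t_i$, then $\tau_i(z)\le\eta t_iL$.

If $t'>t_i$, put $t=t'/2$. Her group has $s_g\le t_i\le t$ and is not scheduled by the end of phase $t$. So she is waiting in phase $t$, belongs to one of its clusters, and is not selected. Her weight there is $\min\{z^+tL,a_i\}\le y_i^t$. By Lemma 1(4), this weight is at most $p_i^t<a_i$, so $ztL\le p_i^t$. Also $\tau_i(z)\le2\eta tL$.

In both cases,
$$\tau_i(z)\le\eta t_iL+2\eta\sum_{t<t^*}tL\cdot\mathbf 1[\,ztL\le p_i^t\,].$$
Integrating over $[0,\gamma_i^+]$ gives (5).

*The upper bound on $\Psi$.* Let $\pi^*$ attain $\mathrm{OPT}(H)$, and write $T_i^*=T_i(\pi^*)$. By Lemmas 1(3) and 3(3), $P_C(y^t)$ is at most twice the weight of the riders of $C$ who have $r_i>t/N$ and are not served by $\pi^*$ by time $t/\kappa$. We add up these weights, and the weight $y_i^{t_i}$, rider by rider.

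A taxi rider of $\pi^*$ is counted only in phases with $r_i\le t<Nr_i$. There are at most $L+1$ of these, and each of her weights is at most $a_i$. Her total is $O(L)a_i$.

A rider served by $\pi^*$ is counted only in phases with $t<\kappa T_i^*$. By (4), she also has $t_i\le2\kappa T_i^*$. Her total is at most $4\kappa L\gamma_i^+T_i^*$.

Finally, $\gamma_i^+\le2\gamma_i+\varepsilon$, so
$$\sum_i\gamma_i^+T_i^*\le2\sum_i\gamma_iT_i^*+\beta\le3\,\mathrm{OPT}(H).$$
The last step holds because every allocation uses a taxi or moves a vehicle, and so costs at least $\beta$. Hence $\Psi=O(\kappa L)\,\mathrm{OPT}(H)$. ∎

### Proof of Theorem 2

If PARS stops in step 1, the four properties are immediate. If that happens on a strongly connected network, then $H<1$, so the benchmark also sends everyone by taxi. Assume from now on that it does not stop there. The allocation is feasible by Lemma 6.

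*DSIC and IR.* Fix the reports of the other riders. Both $\Psi$ and $U_i$ are nondecreasing in the report of $i$, and they depend only on its rounded value. So the set of reports at which $i$ is served is either empty or an interval $[0,\theta]$. On this interval $\hat T_i=\tau_i-T_i^0\ge0$, and beyond it $\hat T_i=0$. By Lemma 7, $\hat T_i$ is nonincreasing.

Suppose $i$ has type $\gamma_i$ and reports $b$. Whether or not she is served, her cost plus her payment equals
$$c_i^0+(\gamma_i-b)\hat T_i(b)-\int_b^{\gamma_{\max}}\hat T_i(z)\,dz .$$
At $b=\gamma_i$ this is at most $c_i^0$, which is IR. Its excess over the value at $b=\gamma_i$ is $\int_b^{\gamma_i}(\hat T_i(b)-\hat T_i(z))\,dz\ge0$, which is DSIC.

*BB.* If PARS stops in step 3, there are no payments and no fuel is used. Otherwise, consider a served rider. She also passes the test of step 4 at report $\theta$. By (2) and monotonicity,
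$$x_i\ge a_i-\int_0^\theta\tau_i(z)\,dz\ge a_i/2 .$$
A rejected candidate has $a_i\le2\min\{U_i,a_i\}$. By Lemma 8, the fares of the rejected candidates sum to at most $2\Psi$. Hence
$$\sum_ix_i\ge\frac{a(R)-2\Psi}{2}\ge\bar c_F\ge c_F(\pi).$$

*Running time.* There are $O(\log T)$ phases, and each construction above takes polynomial time. The functions $\tau_i$ and $\hat T_i$ depend on $z$ only through $z^+$, which takes $O(\log(2+\gamma_{\max}NT/\beta))$ relevant values. So every integral is a sum of polynomially many terms, each computable in polynomial time.

*Social cost.* We claim that
$$C_F(\pi)\le\sum_i\gamma_iT_i^0+a(\mathcal N\setminus R)+2\Psi+2\bar c_F . \tag{6}$$
If PARS stops in step 3, this follows from the condition of that step. Otherwise, a served candidate has cost $\gamma_i\tau_i(\gamma_i)\le U_i=\min\{U_i,a_i\}$, and a rejected candidate has fare at most $2\min\{U_i,a_i\}$. Then Lemmas 6 and 8 give (6).

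The first term of (6) is at most $\mathrm{OPT}(H)$. By Lemmas 4, 6 and 8, the others are $O(\kappa L)\,\mathrm{OPT}(H)$.

*Long horizons.* If $T\ge8\eta\kappa LN\Delta$, then $H\ge4N\Delta$. It remains to show that $\mathrm{OPT}(4N\Delta)\le2\,\mathrm{OPT}$.

Take an optimal allocation and delete the time steps in which no vehicle moves. This increases no cost. If some served rider has not arrived by time $2N\Delta$, the fleet has already driven at least $2N\Delta$ edges. Stop the allocation at that time, and let one vehicle deliver the remaining served riders one by one from where they are. This takes at most $2N\Delta$ further steps, so it at most doubles the fuel cost and each arrival time. ∎
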